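# A short proof of a corrected theorem on prioritized multi-objective optimization by Nash games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Désidéri and Duvigneau split the design variables between two players in order to leave a constrained Pareto-optimal point along a curve of Nash equilibria $x_\varepsilon$. Their main result asserts that a weighted sum of the primary costs varies by $O(\varepsilon^2)$, while every secondary cost decreases linearly at a rate known in advance. The second assertion is false as stated: with one curved constraint in $\mathbb R^3$, a secondary cost can increase. This paper gives a short proof of a corrected theorem. It assumes $C^2$ data, independent constraint gradients, and positive-definite Hessians for the convexified primary cost and its Lagrangian. Part A recalls one inequality of convex geometry. In Part B, one linear system and the implicit function theorem give the existence, local uniqueness and differentiability of the curve, the $O(\varepsilon^2)$ estimate, and the exact tangent. If the secondary partial gradients are not Pareto-stationary, descent at the announced rate follows when the splitting diagonalizes the reduced Hessian of the Lagrangian. With the original splitting, that rate holds for affine constraints, and it holds in general up to a factor $1-O(1/\kappa)$ when the convexity-fix constant $\kappa$ is large.

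**Key-words:** multi-objective optimization, Nash game, territory splitting, implicit function theorem

# Part A: The common descent direction

**Overview:** The secondary costs will be weighted as in the Multiple Gradient Descent Algorithm (MGDA) [3]; see also [4]. Only one property of that construction is needed. It is classical and appears in [1, Section 1]. Its usual proof is included for completeness.

## 1 Construction and basic property

Let $\{g_j\}$ be a finite family in a Euclidean space with scalar product $(\cdot,\cdot)$.

**Proposition 1 (Minimum-norm element)**
*The convex hull of $\{g_j\}$ has a unique element $\omega$ of least norm. If $\omega=\sum_j\alpha_jg_j$ is a convex combination, then $(g_j,\omega)\ge(\omega,\omega)$ for all $j$, with equality whenever $\alpha_j>0$.*

**Proof:** A minimizer $\omega$ exists by compactness. For $g$ in the hull, $\|\omega+s(g-\omega)\|^2$ is least on $[0,1]$ at $s=0$, so $(g-\omega,\omega)\ge0$. This gives the inequality. It also gives $\|g\|^2\ge\|\omega\|^2+\|g-\omega\|^2$, hence uniqueness. Finally, the nonnegative numbers $\alpha_j(g_j-\omega,\omega)$ sum to zero, so each vanishes. ∎

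The family is called *Pareto-stationary* when $\omega=0$.

# Part B: Prioritized optimization by Nash games

**Overview:** The main result of Désidéri and Duvigneau [1, Part B], restated in [2], builds on the territory splitting developed for two disciplines (see [5]). In the notation of Section 2, it makes three assertions:

- **(a)** Nash equilibria $x_\varepsilon$ exist for small $\varepsilon\ge0$ and start at the primary optimum;
- **(b)** along them, $f_A$ and $f_A^+$ equal $1+O(\varepsilon^2)$;
- **(c)** if the secondary partial gradients are not Pareto-stationary, each secondary cost has initial derivative at most $-\theta\sigma_B<0$.

The argument in [1], the simplest earlier one known to me, has several stages. It compares three minimization problems, invokes Nash's existence theorem, and assumes that $x_\varepsilon$ is smooth. It then estimates one player's move geometrically and the other's by an asymptotic expansion.

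Here, a single linear system replaces these stages. Assertions (a) and (b) are proved for the original game, with no fixed-point theorem of Brouwer type and no smoothness assumption on $x_\varepsilon$. **Assertion (c) cannot be proved as printed, because Test-case 1 refutes it.** Theorem 1 gives the exact derivative, and so decides (c) in every instance. It also establishes (c), with no restriction on the curvature of the constraints, once the splitting is computed from the Lagrangian.

Applying the implicit function theorem to optimality conditions is a standard method of sensitivity analysis [6]. Versions for games appear in [7, Section 4], [8, Section 2.2] and [9, Lemma A.5], where nonsingularity of a Jacobian is a hypothesis or a criterion. None of these results is used below. What is specific here is that the linearized system is triangular, so that solving it proves nonsingularity and yields the descent rate together.

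## 2 Setting and hypotheses

Translate the primary optimum $x_A^\star$ to the origin. The primary costs $f_1,\dots,f_m$, the secondary costs $f_{m+1},\dots,f_M$ and the constraints $c=(c_1,\dots,c_K)$ are $C^2$ on an open subset of $\mathbb R^n$ containing $0$. Each cost is positive at $0$ and is divided by its value there, so that $f_j(0)=1$.

As in [1], $c(0)=0$, the Jacobian $N=Dc(0)$ has rank $K$, and the origin is Pareto-stationary for the constrained primary problem. This means that some convex combination $f_A$ of the primary costs and some $\lambda\in\mathbb R^K$ satisfy

$$\nabla f_A(0)+N^t\lambda=0. \tag{1}$$

From now on, $\|\cdot\|$ is the standard Euclidean norm or the associated operator norm, and $\Pi_E$ is the orthogonal projection onto a subspace $E$.

**Convexity fix.** For $\kappa\ge0$, put

$$f_A^+=f_A+\tfrac\kappa2\|x\|^2,\qquad L=f_A^++\lambda^tc,\qquad H=\nabla^2f_A^+(0),\qquad G=\nabla^2L(0).$$

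Then $\nabla L(0)=0$ by (1). Also $G=H+C$, where $C=\sum_k\lambda_k\nabla^2c_k(0)$.

**Territory splitting.** Let $T=\ker N$ be the tangent space to the constraints. Choose a nonzero subspace $V\subset T$, and set $U=V^\perp$ and $W=U\cap T$. This gives the orthogonal decompositions

$$T=W\oplus V,\qquad U=W\oplus\operatorname{Im}N^t. \tag{2}$$

**Hypothesis 1 (Splitting)**
*At least one of the following holds:*

$$\text{(S1)}\quad \Pi_WH\,\Pi_V=0,\qquad\qquad\text{(S2)}\quad \Pi_WG\,\Pi_V=0.$$

In [1], $V$ is spanned by eigenvectors of $\Pi_TH\Pi_T$ belonging to its $p$ smallest positive eigenvalues, so (S1) holds. Using $\Pi_TG\Pi_T$ instead gives (S2). The latter matrix is the reduced Hessian of the Lagrangian, familiar from second-order optimality conditions. Since $W\perp V$, neither condition depends on $\kappa$.

Fix bounds $B_u,B_v>0$ such that the domain of the data contains

$$D=\{u+v:\ u\in U,\ v\in V,\ \|u\|\le B_u,\ \|v\|\le B_v\}.$$

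**Hypothesis 2 (Convexity)**
*The Hessians of $f_A^+$ and $L$ are positive definite on $D$.*

For any such bounds, this holds when $\kappa$ is large enough, which is the proviso of [1, Proposition 6]. For any $\kappa$ making $H$ and $G$ positive definite, it holds when the bounds are small enough. It allows one to define

$$S=\Pi_VH|_V:V\to V,\qquad R=-(\Pi_WG|_W)^{-1}\,\Pi_WG|_V:V\to W. \tag{3}$$

The operator $S$ is positive definite, and (S2) says exactly that $R=0$.

**Secondary steering function.** For $j>m$, let $a_j=\nabla f_j(0)$ and $g_j=S^{-1}\Pi_Va_j$. Apply Proposition 1 in $V$ with the scalar product $(v,v')=v^tSv'$. It provides $\omega=\sum_{j>m}\alpha_jg_j$. Define

$$f_B=\sum_{j>m}\alpha_jf_j,\qquad \sigma_B=\omega^tS\omega.$$

Since $(g_j,\omega)=a_j^t\omega$, one has

$$\Pi_V\nabla f_B(0)=S\omega,\qquad a_j^t\omega\ge\sigma_B\quad\text{with equality if }\alpha_j>0. \tag{4}$$

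These are the $f_B$ and $\sigma_B$ of [1], whose scaled gradients [1, (108)] are the vectors $S^{1/2}g_j$. The constant $\sigma_B$ is positive exactly when the partial gradients $\{\Pi_Va_j\}$ are not Pareto-stationary.

**Nash game.** Fix $\theta\in(0,1]$ and let $f_{AB}=(1-\varepsilon)f_A^++\varepsilon\theta f_B$. A point $x\in D$ with $c(x)=0$ is a *Nash equilibrium* if:

- (Player A) it minimizes $f_A^+$ on $D\cap(x+U)\cap\{c=0\}$;
- (Player B) it minimizes $f_{AB}$ on $D\cap(x+V)$.

## 3 The continuum of Nash equilibria

### 3.1 Theory

**Theorem 1 (Prioritized descent)**
*In the setting of Section 2, under Hypotheses 1 and 2, there is a $C^1$ curve $x_\varepsilon$, defined for small $\varepsilon\ge0$, with the following properties.*

*(i) $x_0=0$, and $x_\varepsilon$ is a Nash equilibrium. It is the only one in a neighborhood of $0$ independent of $\varepsilon$.*

*(ii) $f_A(x_\varepsilon)=1+O(\varepsilon^2)$ and $f_A^+(x_\varepsilon)=1+O(\varepsilon^2)$.*

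*(iii) With $\phi_j(\varepsilon)=f_j(x_\varepsilon)$ for $j>m$,*

$$x_0'=-\theta(\omega+R\omega),\qquad \phi_j'(0)=-\theta\,a_j^t\omega-\theta\,a_j^tR\omega. \tag{5}$$

*(iv) Suppose that $R\omega=0$, as is always the case under (S2). Then $\phi_j'(0)\le-\theta\sigma_B$ for every $j>m$, with equality if $\alpha_j>0$, and $f_B(x_\varepsilon)$ has initial derivative $-\theta\sigma_B$. If also $\sigma_B>0$, all secondary costs are strictly decreasing for small $\varepsilon$.*

*If the data are $C^r$ with $r\ge2$, the curve is $C^{r-1}$.*

**Proof:** The first-order conditions of the two players, with a multiplier $\mu\in\mathbb R^K$, are

$$\Pi_U\nabla(f_A^++\mu^tc)(x)=0,\qquad \Pi_V\nabla f_{AB}(x)=0,\qquad c(x)=0. \tag{6}$$

These are $n+K$ equations of class $C^{r-1}$ for the $n+K$ unknowns $(x,\mu)$. They hold at $(x,\mu,\varepsilon)=(0,\lambda,0)$, because $\nabla L(0)=0$ and $\nabla f_A^+(0)=-N^t\lambda\perp V$.

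*The linear system.* By (2) and (4), the linearization of (6) at that point in the direction $(\xi,\eta,\tau)$ is

$$\Pi_UG\xi+N^t\eta=0,\qquad \Pi_VH\xi+\tau\theta S\omega=0,\qquad N\xi=0. \tag{7}$$

The third equation says that $\xi=w+v$ with $w\in W$ and $v\in V$. The $W$-component of the first says that $w=Rv$. Its other component determines $\eta$ linearly from $\xi$, since $N^t$ is injective. Now $\Pi_VHw=0$: under (S1) by the symmetry of $H$, and under (S2) because $w=0$. The second equation therefore reads $Sv=-\tau\theta S\omega$. Hence

$$\xi=-\tau\theta(\omega+R\omega).$$

For $\tau=0$ this forces $(\xi,\eta)=0$, so the Jacobian of (6) with respect to $(x,\mu)$ is invertible. By the implicit function theorem, the solutions of (6) near $(0,\lambda,0)$ form the graph of a $C^{r-1}$ map $\varepsilon\mapsto(x_\varepsilon,\mu_\varepsilon)$. Its derivative at $0$ solves (7) with $\tau=1$. This gives (iii), and (iv) follows from (4).

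*The solutions are equilibria.* Since $D$ is compact, Hypothesis 2 implies that $f_A^++\mu_\varepsilon^tc$ and $f_{AB}$ are convex on $D$ for small $\varepsilon$. By (6), the point $x_\varepsilon$ minimizes the first on $D\cap(x_\varepsilon+U)$ and the second on $D\cap(x_\varepsilon+V)$. The first equals $f_A^+$ wherever $c=0$. Thus $x_\varepsilon$ is an equilibrium.

*There is no other nearby.* The matrix $J(x)=\Pi_UDc(x)^t$ equals $N^t$ at $0$, so it is injective near $0$. By the Lagrange multiplier rule, an equilibrium $x$ near $0$ satisfies (6), necessarily with $\mu=-(J^tJ)^{-1}J^t\nabla f_A^+(x)$. This tends to $\lambda$ as $x\to0$. Hence $(x,\mu,\varepsilon)$ lies on the graph above, which completes (i).

*The primary cost.* Since $c(x_\varepsilon)=0$, $\nabla L(0)=0$ and $x_\varepsilon=O(\varepsilon)$, one has $f_A^+(x_\varepsilon)=L(x_\varepsilon)=1+O(\varepsilon^2)$. Subtracting $\frac\kappa2\|x_\varepsilon\|^2$ completes (ii). ∎

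**Remark 1**
The splitting of [1] satisfies (S2) whenever $\Pi_WC\,\Pi_V=0$. Assertion (c) therefore holds unchanged for unconstrained problems and for affine or spherical constraints. For other constraints, it suffices to diagonalize $\Pi_TG\Pi_T$ in place of $\Pi_TH\Pi_T$. The rules of the game and the formulas for $f_B$ and $\sigma_B$ stay the same, but they now refer to the new $V$, as does the condition $\sigma_B>0$.

**Remark 2**
The auxiliary expansions of [1] can be read off as well. By (ii), $f_{AB}(x_\varepsilon)=1+(\theta-1)\varepsilon+O(\varepsilon^2)$, which gives [1, (73)]. If the curve is $C^2$, for instance when the data are $C^3$, then (5) gives

$$\Pi_Vx_\varepsilon=-\varepsilon\theta\omega+O(\varepsilon^2),\qquad \Pi_Ux_\varepsilon=-\varepsilon\theta R\omega+O(\varepsilon^2).$$

The first formula is [1, (104)]. The second shows that the estimate $u=O(\varepsilon^2)$ of [1, (96)] holds if and only if $R\omega=0$. The argument for it in [1] treats all of $U$ as normal to the constraint manifold. But $U$ contains the tangent subspace $W$, along which Player A can react at first order.

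**Remark 3**
The condition $R\omega=0$ is necessary for any guarantee of descent that depends on the secondary costs only through their partial gradients in $V$. Indeed, subtracting $s(R\omega)^tx$ from $f_j$ changes neither these gradients nor $\omega$. By (5), it adds $\theta s\|R\omega\|^2$ to $\phi_j'(0)$.

Also, the inequality in (iv) need not be strict when $\alpha_j=0$, contrary to [1, (115)]. Take $S=I$ and the two partial gradients $(1,0)$ and $(1,1)$.

With the original splitting and arbitrary curvature, descent can still be secured by increasing $\kappa$.

**Proposition 2 (Original splitting, large convexity fix)**
*Assume (S1) and Hypothesis 2, and suppose that the distance $\rho$ from $0$ to the convex hull of $\{\Pi_Va_j\}$ is positive. If $\kappa>2(\|\nabla^2f_A(0)\|+\|C\|)$, then for all $j>m$*

$$\phi_j'(0)\le-\theta\sigma_B\Big(1-\frac\Gamma\kappa\Big),\qquad \Gamma=\frac{6\,\|C\|\max_{j>m}\|a_j\|}{\rho}.$$

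*The constant $\Gamma$ does not depend on $\kappa$. If moreover $\kappa>\Gamma$, every secondary cost has a negative initial derivative.*

**Proof:** The eigenvalues of $H$ and $G$ lie in $[\kappa/2,3\kappa/2]$. By (S1), $\Pi_WG|_V=\Pi_WC|_V$, so $\|R\|\le2\|C\|/\kappa$. By (4), $\rho\le\|S\omega\|\le\frac{3\kappa}2\|\omega\|$, and therefore $\sigma_B\ge\frac\kappa2\|\omega\|^2\ge\frac\rho3\|\omega\|$. It follows that $|a_j^tR\omega|\le\Gamma\sigma_B/\kappa$. Insert this bound and (4) into (5). ∎

### 3.2 Examples

**Test-case 1: a counterexample to assertion (c).** Take $n=3$, $K=p=m=1$, $M=2$, and

$$f_1=1+x_1+\tfrac12(x_1^2+2x_2^2+x_3^2),\qquad c=x_1-x_2x_3,\qquad f_2=1-4x_2-x_3.$$

Choose $D$ small enough for both costs to be positive. Here $\lambda=-1$, and the Hessians of $f_A^+$ and $L$ are the constant matrices

$$H=\begin{pmatrix}1&0&0\\0&2&0\\0&0&1\end{pmatrix}+\kappa I,\qquad G=\begin{pmatrix}1&0&0\\0&2&1\\0&1&1\end{pmatrix}+\kappa I.$$

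Both are positive definite for every $\kappa\ge0$. In particular, the origin is the unique constrained minimizer of $f_A^+$.

*a) Original splitting.* The rule of [1] gives $x_3$ to Player B and $(x_1,x_2)$ to Player A, and $\sigma_B=1/(1+\kappa)>0$. The game can be solved by hand. Player B's best reply does not depend on $(x_1,x_2)$. After substituting $x_1=x_2x_3$, Player A minimizes a strictly convex quadratic in $x_2$. For small $\varepsilon$, the only equilibrium is

$$x_3=\frac{\varepsilon\theta}{(1-\varepsilon)(1+\kappa)},\qquad x_2=\frac{-x_3}{2+\kappa+(1+\kappa)x_3^2},\qquad x_1=x_2x_3.$$

It depends smoothly on $\varepsilon$, so all the hypotheses of [1] are met. Yet

$$\phi_2'(0)=-\theta\sigma_B\Big(1-\frac4{2+\kappa}\Big)>-\theta\sigma_B .$$

Thus (c) fails for every $\kappa\ge0$, and the secondary cost increases when $\kappa<2$. For $\kappa=0$ and $\theta=1$, its initial derivative is $+1$ where (c) predicts $-1$. The example also shows that the order $1/\kappa$ in Proposition 2 cannot be improved.

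*b) Splitting by the Lagrangian.* Keep $\kappa=0$ and $\theta=1$, and let $\gamma=(1+\sqrt5)/2$. The smallest positive eigenvalue of $\Pi_TG\Pi_T$ has the eigenvector $q=(0,1,-\gamma)^t$. With $V=\mathbb Rq$, Theorem 1(iv) gives

$$\phi_2'(0)=-\sigma_B=-\frac{(a_2^tq)^2}{q^tHq}=-\frac{(4-\gamma)^2}{2+\gamma^2}<0.$$

**Test-case 2: a spherical constraint.** In Test-case 4 of [1], the constraint is the unit sphere of $\mathbb R^4$, with $\theta=1$, $H=2I$, $G=5I$ and $V=\operatorname{span}(e_3,e_4)$. Thus (S2) holds. The partial gradients are $(-2,-2)$ and $(8,-2)$, so $\omega=-e_4$ and $\sigma_B=2$, with weights $4/5$ and $1/5$. Theorem 1 gives $x_0'=e_4$ and $\phi_2'(0)=\phi_3'(0)=-2$, in agreement with the explicit solution [1, (132)].

## 4 Conclusion

Under the hypotheses of Section 2, the local theory of the game follows from the linear system (7). Its homogeneous case produces the curve of equilibria, and its inhomogeneous case gives the tangent. Existence and second-order preservation of the primary cost hold as announced in [1].

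The derivatives of the secondary costs contain an additional term, $-\theta a_j^tR\omega$, which can reverse their sign. This term vanishes when the territories are split according to the Hessian of the Lagrangian. If the secondary partial gradients are not Pareto-stationary, all secondary costs then decrease at the announced rate.
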